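\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof\quad}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LF}{L_{\mathbb{F}}^{2}}
\newcommand{\SF}{S_{\mathbb{F}}^{2}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the maximum principle for McKean-Vlasov equations
with anticipating law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Agram's stochastic maximum principle for controlled
equations whose coefficients depend on the future law $P_{X(t+\delta)}$. The
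control set is bounded and convex, the data are Lipschitz and differentiable,
and $\delta$ lies below an explicit threshold determined by the Lipschitz
constant of the dynamics. No variational equation is used.

On the interval $[0,T+\delta]$, the implicit terminal condition of the delayed
adjoint equation becomes a part of its driver. A single estimate for the
operator of integration then solves the state equation, and its transpose
solves the adjoint equation as well as Agram's nonlinear version of it. The
maximum principle follows from an exact formula for the increment of the cost.
\end{abstract}

\section{Introduction}

Necessary conditions of Pontryagin type for controlled diffusions were
developed by Bismut \cite{Bismut} and Bensoussan \cite{Bensoussan}, among
others, and for McKean-Vlasov dynamics by Carmona and Delarue \cite{CD}. Agram
\cite{Agram} allowed the coefficients to see the law of the state a time
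$\delta>0$ ahead:
\begin{equation}
\left\{
\begin{array}{l}
dX(t)=b(t,X(t),P_{X(t+\delta)},u(t))dt
+\sigma(t,X(t),P_{X(t+\delta)},u(t))dB(t),\quad t\in[0,T],\\[2pt]
X(0)=x_{0},\qquad X(t)=X(T)\text{ for }t\geq T.
\end{array}
\right. \label{sde}
\end{equation}
The control $u$ takes values in a bounded convex set, and the cost to be
minimized is
\begin{equation}
J(u)=\E\Big[g(X(T),P_{X(T)})+\int_{0}^{T}l(t,X(t),P_{X(t+\delta)},u(t))dt\Big].
\label{cost}
\end{equation}
Let $H=l+b\cdot p+\sigma\cdot q$ be the Hamiltonian. For small $\delta$ and
for data with bounded continuous derivatives, it is shown in
\cite[Theorem 4.4]{Agram} that an optimal control $u^{\ast}$ satisfies
\begin{equation}
\partial_{u}H(t,X^{\ast}(t),P_{X^{\ast}(t+\delta)},u^{\ast}(t),p(t),q(t))
\cdot(u(t)-u^{\ast}(t))\geq0,\quad dt\,dP\text{-a.e.}, \label{mp}
\end{equation}
for every admissible $u$. Here $(p,q)$ solves a delayed backward stochastic
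differential equation (BSDE) whose terminal value depends on the solution; it
is equation (\ref{adj}) below.

We prove this theorem again, including the unique solvability of the forward
and the backward equations. We work in any dimension, with Lipschitz and
differentiable data, and with
\[
0<\delta\leq\delta_{0}:=\tfrac{1}{13}\min(C^{-1},C^{-2}),
\]
where $C$ is a Lipschitz constant of $(b,\sigma)$ in the state and the law.
The derivatives need not be continuous.

The proof in \cite{Agram}, which is the only one we know for this problem,
solves the state equation by an energy estimate. It then solves a variational
equation, shows that the difference quotients of the state converge to its
solution, and derives and dualizes a variational inequality. A further energy
estimate solves the BSDE. The passage through a variational equation is also
the route taken in \cite{CD} and in recent work such as \cite{HMP}. Our proof
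rests on three observations.

\begin{enumerate}
\item On $[0,T+\delta]$, the implicit terminal value is the integral of the
driver over $(T,T+\delta]$, so it needs no estimate of its own.

\item The map which sends such a driver to $(p,q)$ is the transpose of the map
which sends a drift and a diffusion coefficient to their integral. One
elementary bound therefore serves for both equations.

\item By the same transposition, all the terms which are linear in the
increment of the state cancel from $J(u)-J(u^{\ast})$. What remains is handled
by dominated convergence. The variational equation, its convergence lemma and
the variational inequality all disappear.
\end{enumerate}

The ingredients have precedents. Exponential weights of rate at most
$1/\delta$ are used in \cite{Agram}. The description of a process by its drift
and diffusion coefficients goes back to \cite{Bismut}, and Backhoff and Silva
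\cite[Proposition 3.1]{BS} identify the transpose of integration with a BSDE.
In that framework, Jourani and Silva \cite{JS} obtain the first order
condition for classical diffusions without differentiating the state, by means
of Ekeland's principle, metric regularity and subdifferential calculus. None
of these three tools is needed here. Increment formulas for the cost go back
to Rozono\'{e}r \cite{Rozonoer}. They underlie the usual proof of the
sufficient maximum principle (see \cite{CD}), and Kerimkulov, \v{S}i\v{s}ka
and Szpruch \cite[Lemma 2.3]{KSS} use one for classical diffusions under
second order assumptions. The idea of differentiating a cost when the state is
only known to be Lipschitz in the parameter appears in shape optimization, in
Ito, Kunisch and Peichl \cite{IKP}. For delayed BSDEs see Delong and Imkeller
\cite{DI}, and for the duality between delay and anticipation see Peng and
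Yang \cite{PY}. Our contribution is to combine these ideas into a short proof
for (\ref{sde}). The proofs use no result from the works just cited.

Section 2 contains the notation and the basic estimate. We solve the state
equation in Section 3 and prove the maximum principle in Section 4. The
backward equations are solved in Section 5.

\section{Framework}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal{F},P)$, with completed filtration
$\mathbb{F}=(\mathcal{F}_{t})_{t\leq T}$. We put
$\mathcal{F}_{t}:=\mathcal{F}_{T}$ for $t>T$. The state lives in $\R^{n}$, and
pairs such as $(b,\sigma)$ and $(p,q)$ live in the Euclidean space
$V:=\R^{n}\times\R^{n\times d}$.

For a random variable $\xi$ we write $P_{\xi}$ for its law and
$|\xi|_{2}:=(\E|\xi|^{2})^{1/2}$. The set $\mathcal{P}_{2}(\R^{n})$ of laws
with finite second moment carries the Wasserstein distance $W_{2}$, which
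satisfies $W_{2}(P_{\xi},P_{\eta})\leq|\xi-\eta|_{2}$. A tilde on a random
object means that it is evaluated at a point $\tilde{\omega}$ of a second copy
$(\tilde{\Omega},\tilde{\mathcal{F}},\tilde{P})$ of the probability space, and
$\tE$ integrates over $\tilde{\omega}$ only.

Let $U\subset\R^{m}$ be nonempty, bounded and convex. Derivatives in the
measure are those of Lions; see \cite[Section 6]{Cardaliaguet}. Thus a vector
valued function $\phi$ on $\R^{n}\times\mathcal{P}_{2}(\R^{n})\times U$ is
\emph{differentiable} at $(x,\mu,u)$ if there are matrices $\partial_{x}\phi$,
$\partial_{u}\phi$ and a matrix valued function
$\partial_{\mu}\phi(\cdot)\in L^{2}(\mu)$ such that, for $P_{\xi}=\mu$ and
$u+v\in U$,
\begin{equation}
\begin{split}
\phi(x+y,P_{\xi+\eta},u+v)-\phi(x,\mu,u)
={}&\partial_{x}\phi\,y+\tE[\partial_{\mu}\phi(\tilde{\xi})\tilde{\eta}]
+\partial_{u}\phi\,v\\
&+o(|y|+|\eta|_{2}+|v|).
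\end{split}
\label{diff}
\end{equation}
If $\phi$ is also $C$-Lipschitz in $x$ and in $\mu$, then the linear maps of
$y$ and of $\eta$ in (\ref{diff}) have norm at most $C$. So do their
transposes, that is,
\begin{equation}
|(\partial_{x}\phi)^{\top}w|\leq C|w|,\qquad
|\partial_{\mu}\phi(\xi)^{\top}w|_{2}\leq C|w|
\quad\text{for every vector }w. \label{bound}
\end{equation}

We use the following spaces, with values in $\R^{n}$, $V$ or another Euclidean
space according to the context.

\begin{itemize}
\item $\SF([0,T])$ consists of the continuous adapted processes $Y$ with
$\E[\sup_{t\leq T}|Y(t)|^{2}]<\infty$.

\item For $\tau=T$ or $T+\delta$, $\LF([0,\tau])$ is the Hilbert space of
square integrable progressively measurable processes, with
$\langle Y,Y^{\prime}\rangle:=\E\int_{0}^{\tau}Y(t)\cdot Y^{\prime}(t)dt$ and
norm $\Vert\cdot\Vert$. It has the two equivalent norms
\[
\Vert Y\Vert_{\pm}^{2}:=\E\int_{0}^{\tau}e^{\pm t/\delta}|Y(t)|^{2}dt,
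\]
which satisfy
$|\langle Y,Y^{\prime}\rangle|\leq\Vert Y\Vert_{+}\Vert Y^{\prime}\Vert_{-}$.
\end{itemize}

For a $V$-valued process $z=(z_{1},z_{2})\in\LF([0,T])$, define
\[
(\I z)(t):=\int_{0}^{t\wedge T}z_{1}(s)ds+\int_{0}^{t\wedge T}z_{2}(s)dB(s),
\quad t\in[0,T+\delta].
\]
For an $\R^{n}$-valued process $f\in\LF([0,T+\delta])$, let
$\I^{\ast}f:=(p,q)\in\SF([0,T])\times\LF([0,T])$ be the solution of
\begin{equation}
dp(t)=-f(t)dt+q(t)dB(t),\quad t\in[0,T],\qquad
p(T)=\int_{T}^{T+\delta}f(t)dt. \label{Istar}
\end{equation}
It exists and is unique by the martingale representation theorem, since
(\ref{Istar}) says that
\[
p(t)+\int_{0}^{t}f(s)ds
=\E\Big[\int_{0}^{T+\delta}f(s)ds\,\Big|\,\mathcal{F}_{t}\Big]
=p(0)+\int_{0}^{t}q(s)dB(s).
\]

\begin{lemma}
\label{key} Put $\kappa:=(\delta+4\delta^{2})^{1/2}$. For all $z$ and $f$ as
above, with $(p,q)=\I^{\ast}f$,
\begin{gather}
\langle\I^{\ast}f,z\rangle=\langle f,\I z\rangle, \label{dual}\\
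\Vert\I z\Vert_{-}\leq\kappa\Vert z\Vert_{-},\qquad
\Vert\I^{\ast}f\Vert_{+}\leq\kappa\Vert f\Vert_{+},\qquad
|p(0)|\leq\sqrt{\delta}\,\Vert f\Vert_{+}. \label{est}
\end{gather}
\end{lemma}

\begin{proof}
Let $Y=\I z$. It\^{o}'s product rule gives
\[
\E[p(T)\cdot Y(T)]=\E\int_{0}^{T}(p\cdot z_{1}+q\cdot z_{2}-f\cdot Y)dt.
\]
The stochastic integrals have mean zero by the Burkholder-Davis-Gundy
inequality, because $p,Y\in\SF([0,T])$. As $Y$ is constant after $T$, the left
side equals $\E\int_{T}^{T+\delta}f\cdot Ydt$. This proves (\ref{dual}).

The function $e^{-t/(2\delta)}|\int_{0}^{t\wedge T}z_{1}ds|$ is at most the
convolution of $e^{-s/(2\delta)}|z_{1}(s)|\one_{[0,T]}(s)$ with the kernel
$e^{-s/(2\delta)}\one_{\{s\geq0\}}$, whose integral is $2\delta$. By Young's
inequality, the first term of $\I z$ has $\Vert\cdot\Vert_{-}$-norm at most
$2\delta\Vert z_{1}\Vert_{-}$. By It\^{o}'s isometry and
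$\int_{s}^{\infty}e^{-t/\delta}dt=\delta e^{-s/\delta}$, the second has norm
at most $\sqrt{\delta}\Vert z_{2}\Vert_{-}$. The sum of the two bounds is at
most $\kappa\Vert z\Vert_{-}$.

Next, take $z(t)=e^{t/\delta}(\I^{\ast}f)(t)$ in (\ref{dual}). This gives
$\Vert\I^{\ast}f\Vert_{+}^{2}\leq\kappa\Vert f\Vert_{+}\Vert z\Vert_{-}
=\kappa\Vert f\Vert_{+}\Vert\I^{\ast}f\Vert_{+}$. The last bound is the
Cauchy-Schwarz inequality for $p(0)=\E\int_{0}^{T+\delta}fdt$.
\end{proof}

\section{Solvability of the state equation}

Let $\mathcal{U}$ be the set of progressively measurable $U$-valued processes
on $[0,T]$, and write $F:=(b,\sigma)$. All coefficients may depend on
$\omega$.

\medskip\noindent\textbf{Assumptions (H.1)}

The map $F:[0,T]\times\Omega\times\R^{n}\times\mathcal{P}_{2}(\R^{n})\times
U\rightarrow V$ is progressively measurable. There are constants $C,K>0$ such
that, for all values of the arguments, $|F(t,0,P_{0},u)|\leq K$ and
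\[
|F(t,x,\mu,u)-F(t,x^{\prime},\mu^{\prime},u^{\prime})|
\leq C(|x-x^{\prime}|+W_{2}(\mu,\mu^{\prime}))+K|u-u^{\prime}|.
\]

The only restriction on $\delta$ will be
\begin{equation}
3C\kappa<1,\quad\text{that is,}\quad9C^{2}(\delta+4\delta^{2})<1.
\label{small}
\end{equation}
It holds for all $\delta\leq\delta_{0}$, since
$\frac{9}{13}+\frac{36}{169}<1$.

\begin{proposition}
\label{forward} Assume (H.1) and (\ref{small}). For each $u\in\mathcal{U}$,
equation (\ref{sde}) has a unique solution $X^{u}\in\SF([0,T])$. Moreover,
there is a constant $N$ such that
\begin{equation}
\Vert X^{u}-X^{u^{\prime}}\Vert\leq N\Vert u-u^{\prime}\Vert,\quad
u,u^{\prime}\in\mathcal{U}, \label{stab}
\end{equation}
where the norm on the left is taken over $[0,T+\delta]$.
\end{proposition}

\begin{proof}
Define a map $\Phi_{u}$ of $\LF([0,T])$ into itself by
\[
\Phi_{u}(z)(t):=F(t,X(t),P_{X(t+\delta)},u(t)),\quad\text{where }X=x_{0}+\I z.
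\]
The solutions of (\ref{sde}) are exactly the processes $x_{0}+\I z$ with
$z=\Phi_{u}(z)$. For $Y=\I(z-z^{\prime})$, a change of variable gives
$\Vert Y(\cdot+\delta)\Vert_{-}\leq\sqrt{e}\,\Vert Y\Vert_{-}$. Hence, by
(H.1) and (\ref{est}),
\begin{align*}
\Vert\Phi_{u}(z)-\Phi_{u^{\prime}}(z^{\prime})\Vert_{-}
&\leq C(1+\sqrt{e})\Vert Y\Vert_{-}+K\Vert u-u^{\prime}\Vert_{-}\\
&\leq3C\kappa\Vert z-z^{\prime}\Vert_{-}+K\Vert u-u^{\prime}\Vert_{-}.
\end{align*}
So $\Phi_{u}$ is a contraction, and its fixed point $z^{u}$ satisfies
$(1-3C\kappa)\Vert z^{u}-z^{u^{\prime}}\Vert_{-}\leq
K\Vert u-u^{\prime}\Vert_{-}$. Applying $\I$ and using the equivalence of the
norms, we get (\ref{stab}).
\end{proof}

\begin{remark}\rm
When $U$ is a single point, this gives \cite[Proposition 3.2]{Agram}. Among
thresholds depending only on $C$, the value $\delta_{0}$ is optimal for
Proposition \ref{forward} up to the factor $13$. Indeed, let $n=d=1$,
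$x_{0}=1$ and $T=\delta$. If $b=C\int y\,\mu(dy)$, $\sigma=0$ and
$\delta=C^{-1}$, a solution would satisfy $\E[X(T)]=1+\E[X(T)]$. If $b=0$,
$\sigma=CW_{2}(\mu,P_{0})$ and $\delta=C^{-2}$, it would satisfy
$\E[X(T)^{2}]=1+\E[X(T)^{2}]$.
\end{remark}

\section{Pontryagin's maximum principle}

\subsection{Cost functional}

We consider the cost (\ref{cost}), with $X=X^{u}$, under the following
conditions.

\medskip\noindent\textbf{Assumptions (H.2)}

\begin{enumerate}
\item The running cost $l$ is progressively measurable and the terminal cost
$g$ is $\mathcal{F}_{T}$-measurable. Both are $K$-Lipschitz in each of the
variables $x,\mu,u$ on which they depend, and bounded by $K$ at
$(x,\mu)=(0,P_{0})$.

\item For each $(t,\omega)$, the functions $F$, $l$ and $g$ are differentiable
in the sense of (\ref{diff}). Their derivatives are jointly measurable
(progressively for $F$ and $l$, with respect to $\mathcal{F}_{T}$ for $g$),
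and $\partial_{u}F$, $\partial_{u}l$ are bounded.
\end{enumerate}

\begin{remark}\rm
Our assumptions cover the setting of \cite[Section 4]{Agram}. There the data
are bounded at $(0,P_{0})$ and have bounded continuous derivatives, whose
measurability is implicit in the adjoint equation. Since $U$ is convex, the
mean value theorem along segments in $(x,\xi,u)$ yields both the Lipschitz
bounds and (\ref{diff}).
\end{remark}

\subsection{Adjoint processes}

Fix $u^{\ast}\in\mathcal{U}$ and let $X^{\ast}:=X^{u^{\ast}}$. For $\phi=F,l$,
we denote by $\partial_{x}\phi(t)$, $\partial_{\mu}\phi(t,y)$ and
$\partial_{u}\phi(t)$ the derivatives at
$(t,X^{\ast}(t),P_{X^{\ast}(t+\delta)},u^{\ast}(t))$. Likewise
$\partial_{x}g$ and $\partial_{\mu}g(y)$ are taken at
$(X^{\ast}(T),P_{X^{\ast}(T)})$. Derivatives of scalar functions are regarded
as vectors.

Given a pair $r=(p,q)\in\SF([0,T])\times\LF([0,T])$, the Hamiltonian is
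$H=l+r\cdot F$. Thus
$\partial_{x}H(t)=\partial_{x}l(t)+\partial_{x}F(t)^{\top}r(t)$, and similarly
for $\partial_{\mu}H(t,y)$ and $\partial_{u}H(t)$. Put
\[
M(t):=\tE\big[\widetilde{\partial_{\mu}H}(t,X^{\ast}(t+\delta))\big],\qquad
\gamma:=\partial_{x}g+\tE\big[\widetilde{\partial_{\mu}g}(X^{\ast}(T))\big],
\]
for $t\in[0,T]$, and $M(t):=0$ for $t<0$. Here the random functions
$\partial_{\mu}H(t,\cdot)$ and $\partial_{\mu}g(\cdot)$ are taken at
$\tilde{\omega}$, and their arguments at $\omega$. The adjoint equation is
\begin{equation}
\left\{
\begin{array}{l}
dp(t)=-\{\partial_{x}H(t)+M(t-\delta)\}dt+q(t)dB(t),\quad t\in[0,T],\\[4pt]
p(T)=\gamma+\int_{T-\delta}^{T}M(t)dt.
\end{array}
\right. \label{adj}
\end{equation}
Written out in terms of $b$, $\sigma$ and $l$, this is
\cite[(1.2)--(1.3)]{Agram}.

By (\ref{bound}), together with Minkowski's inequality for the integral over
$\tilde{\omega}$, we have
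\begin{equation}
|\partial_{x}H(t)|_{2}\leq K+C|r(t)|_{2},\qquad
|M(t)|_{2}\leq K+C|r(t)|_{2},\qquad|\gamma|_{2}\leq2K, \label{Hbound}
\end{equation}
where the terms in $K$ come from $l$ and $g$. Also, $M(t-\delta)$ is a Borel
function of $(t,X^{\ast}(t))$, so it is progressively measurable. Therefore
the extended driver
\begin{equation}
G(r)(t):=\partial_{x}H(t)\one_{[0,T]}(t)+M(t-\delta)
+\delta^{-1}\gamma\one_{(T,T+\delta]}(t) \label{G}
\end{equation}
belongs to $\LF([0,T+\delta])$. By (\ref{Istar}), equation (\ref{adj}),
including its terminal condition, reads
\begin{equation}
r=\I^{\ast}G(r). \label{fix}
\end{equation}
We show in Corollary \ref{adjoint} that it has a unique solution. That proof
does not use the rest of this section.

\subsection{Increment of the cost}

\begin{lemma}
\label{gradient} Assume (H.1), (H.2) and (\ref{small}), and let $r=(p,q)$
solve (\ref{adj}). Then, for $u\in\mathcal{U}$ with
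$\Vert u-u^{\ast}\Vert\rightarrow0$,
\[
J(u)-J(u^{\ast})=\langle\partial_{u}H,u-u^{\ast}\rangle
+o(\Vert u-u^{\ast}\Vert).
\]
\end{lemma}

\begin{proof}
Let $v:=u-u^{\ast}$ and $Y:=X^{u}-X^{\ast}$. For $\phi=F,l,g$, let
$\Delta\phi$ be the value of $\phi$ along $(X^{u},u)$ minus its value along
$(X^{\ast},u^{\ast})$. In particular $Y=\I\Delta F$. Define the remainders
$R_{F}$, $R_{l}$ and $R_{g}$ by
\begin{align*}
\Delta\phi(t)&=\partial_{x}\phi(t)Y(t)
+\tE[\partial_{\mu}\phi(t,\tilde{X}^{\ast}(t+\delta))\tilde{Y}(t+\delta)]
+\partial_{u}\phi(t)v(t)+R_{\phi}(t),\\
\Delta g&=\partial_{x}g\cdot Y(T)
+\tE[\partial_{\mu}g(\tilde{X}^{\ast}(T))\cdot\tilde{Y}(T)]+R_{g},
\end{align*}
with $\phi=F,l$ in the first line. We take expectations and interchange
$\omega$ and $\tilde{\omega}$ in the terms containing $\tE$, which are
integrable by (\ref{bound}). For a.e.\ $t$, this gives
\begin{align*}
\E[\Delta l(t)+r(t)\cdot\Delta F(t)]
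&=\E[\partial_{x}H(t)\cdot Y(t)+M(t)\cdot Y(t+\delta)
+\partial_{u}H(t)\cdot v(t)]\\
&\quad+\E[R_{l}(t)+r(t)\cdot R_{F}(t)],\\
\E[\Delta g]&=\E[\gamma\cdot Y(T)]+\E[R_{g}].
\end{align*}
Integrate the first identity over $[0,T]$ and add the second. The left side
becomes $J(u)-J(u^{\ast})+\langle r,\Delta F\rangle$. By (\ref{G}), the terms
linear in $Y$ add up to $\langle G(r),Y\rangle$. But (\ref{fix}) and
(\ref{dual}) give
$\langle r,\Delta F\rangle=\langle G(r),\I\Delta F\rangle
=\langle G(r),Y\rangle$. We are left with the exact formula
\begin{equation}
J(u)-J(u^{\ast})=\langle\partial_{u}H,v\rangle
+\E\int_{0}^{T}(R_{l}+r\cdot R_{F})dt+\E[R_{g}]. \label{exact}
\end{equation}

To bound the integral, write $|R_{l}|+|R_{F}|=\varepsilon\rho$, where
\[
\rho(t):=|Y(t)|+|Y(t+\delta)|_{2}+|v(t)|
\]
and $\varepsilon:=0$ on $\{\rho=0\}$. By (\ref{stab}),
$\Vert\rho\Vert\leq(2N+1)\Vert v\Vert$, and so
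\[
\E\int_{0}^{T}|R_{l}+r\cdot R_{F}|dt
\leq(2N+1)\,\Vert(1+|r|)\varepsilon\Vert\,\Vert v\Vert.
\]
By the Lipschitz bounds and the bounds on the derivatives, $\varepsilon$ is
bounded by a constant independent of $u$. Every sequence of controls with
$\Vert v\Vert\rightarrow0$ has a subsequence along which $\rho\rightarrow0$,
$dt\,dP$-a.e. Along it, $\varepsilon\rightarrow0$ a.e.\ by (\ref{diff}),
because the point of expansion does not depend on $u$. Since $r$ is fixed and
square integrable, dominated convergence gives
$\Vert(1+|r|)\varepsilon\Vert\rightarrow0$ along the subsequence. Hence the
integral in (\ref{exact}) is $o(\Vert v\Vert)$.

Finally, write $|R_{g}|=\varepsilon_{g}\rho_{g}$ in the same way, with
$\rho_{g}:=|Y(T)|+|Y(T)|_{2}$. As $Y$ is constant on $[T,T+\delta]$,
(\ref{stab}) gives $|\rho_{g}|_{2}\leq2\delta^{-1/2}N\Vert v\Vert$. The
argument above, now on $\Omega$, gives $|\varepsilon_{g}|_{2}\rightarrow0$.
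Thus $\E|R_{g}|=o(\Vert v\Vert)$.
\end{proof}

\subsection{The necessary condition}

\begin{theorem}[Maximum principle]
\label{main} Assume (H.1), (H.2) and (\ref{small}). Let $u^{\ast}$ minimize
$J$ over $\mathcal{U}$, with state $X^{\ast}$. Then the adjoint equation
(\ref{adj}) has a unique solution $(p,q)\in\SF([0,T])\times\LF([0,T])$, and
(\ref{mp}) holds for every $u\in\mathcal{U}$.
\end{theorem}

\begin{proof}
The first assertion is Corollary \ref{adjoint} below. Given $u\in\mathcal{U}$,
let $\Gamma$ be the progressively measurable set on which
$\partial_{u}H\cdot(u-u^{\ast})<0$, and put $v:=\one_{\Gamma}(u-u^{\ast})$. By
convexity, $u^{\ast}+\lambda v\in\mathcal{U}$ for $0<\lambda\leq1$. Lemma
\ref{gradient} yields
\[
0\leq\lim_{\lambda\downarrow0}\frac{J(u^{\ast}+\lambda v)-J(u^{\ast})}{\lambda}
=\E\int_{0}^{T}\one_{\Gamma}\,\partial_{u}H\cdot(u-u^{\ast})dt.
\]
The integrand is strictly negative on $\Gamma$ and zero elsewhere, so $\Gamma$
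is a null set.
\end{proof}

\section{Solvability of the delayed BSDEs}

We now solve (\ref{fix}) for a general Lipschitz driver. As in \cite{Agram}, a
pair $r=(p,q)$ is extended to negative times by $r(t):=(p(0),0)$. We also put
$r(t):=0$ for $t>T$.

\medskip\noindent\textbf{Assumptions (H.3)}

The map $G$ sends $\SF([0,T])\times\LF([0,T])$ into $\LF([0,T+\delta])$. For
any two pairs $r,r^{\prime}$, with $\bar{r}:=r-r^{\prime}$, and for a.e.\
$t\in[0,T+\delta]$,
\[
|G(r)(t)-G(r^{\prime})(t)|_{2}\leq
C(|\bar{r}(t)|_{2}+|\bar{r}(t-\delta)|_{2}).
\]

\begin{theorem}
\label{backward} Under (H.3) and (\ref{small}), the equation $r=\I^{\ast}G(r)$
has a unique solution in $\SF([0,T])\times\LF([0,T])$.
\end{theorem}

\begin{proof}
Through $f=G(r)$ and $r=\I^{\ast}f$, the solutions correspond one to one to
the fixed points of $G\circ\I^{\ast}$ in $\LF([0,T+\delta])$. Let
$\bar{f}=f-f^{\prime}$ and $\bar{r}=(\bar{p},\bar{q})=\I^{\ast}\bar{f}$.
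Splitting $[0,T+\delta]$ at $\delta$, and using (\ref{est}) and
$\delta\leq\kappa/2$, we get
\[
\Vert\bar{r}(\cdot-\delta)\Vert_{+}^{2}
=(e-1)\delta|\bar{p}(0)|^{2}+e\Vert\bar{r}\Vert_{+}^{2}
\leq((e-1)\delta^{2}+e\kappa^{2})\Vert\bar{f}\Vert_{+}^{2}
\leq4\kappa^{2}\Vert\bar{f}\Vert_{+}^{2}.
\]
By (H.3), it follows that
$\Vert G(\I^{\ast}f)-G(\I^{\ast}f^{\prime})\Vert_{+}\leq
C(\kappa+2\kappa)\Vert\bar{f}\Vert_{+}$. So $G\circ\I^{\ast}$ is a
contraction.
\end{proof}

\begin{corollary}
\label{adjoint} Assume (H.1), (H.2) and (\ref{small}). For every
$u^{\ast}\in\mathcal{U}$, the adjoint equation (\ref{adj}) has a unique
solution in $\SF([0,T])\times\LF([0,T])$.
\end{corollary}

\begin{proof}
The driver (\ref{G}) is affine in $r$, and the terms coming from $l$ and $g$
cancel in $G(r)-G(r^{\prime})$. So the differences satisfy (\ref{Hbound}) with
$\bar{r}$ in place of $r$ and $0$ in place of $K$. This gives (H.3).
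\end{proof}

The proof of Theorem \ref{main} is now complete. Theorem \ref{backward} also
applies to the nonlinear equation of \cite[Section 5]{Agram}. With $n=1$ and
$r=(p,q)$, this equation is
\begin{equation}
\left\{
\begin{array}{l}
dp(t)=-\varphi(\tilde{P}_{\theta_{t}(r(t),\tilde{r}(t-\delta))})dt+q(t)dB(t),
\quad t\in[0,T],\\[4pt]
p(T)=\zeta+\int_{T-\delta}^{T}\psi(\tilde{P}_{\vartheta_{t}(\tilde{r}(t))})dt,
\end{array}
\right. \label{general}
\end{equation}
where $\tilde{P}_{\xi}$ is the law of $\xi(\omega,\cdot)$ for fixed $\omega$.

\medskip\noindent\textbf{Assumptions (H.4)}

\begin{enumerate}
\item The real functions $\varphi$ and $\psi$ on $\mathcal{P}_{2}(\R)$,
$\theta_{t}(\omega,\tilde{\omega},\cdot)$ on $V\times V$, and
$\vartheta_{t}(\omega,\tilde{\omega},\cdot)$ on $V$ are $L$-Lipschitz.

\item $\theta$ is
$(\mathcal{F}_{t}\otimes\tilde{\mathcal{F}}_{T})$-progressively measurable,
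and $\vartheta$ is measurable with respect to
$\mathcal{B}([T-\delta,T])\otimes\mathcal{F}_{T}\otimes\tilde{\mathcal{F}}_{T}$.

\item $\zeta$ is $\mathcal{F}_{T}$-measurable and square integrable. The
processes $\varphi(\tilde{P}_{\theta_{t}(0)})$ and
$\psi(\tilde{P}_{\vartheta_{t}(0)})$ are well defined and square integrable
for $dt\,dP$.
\end{enumerate}

The $\mathcal{F}_{T}$-measurability of $\zeta$ and the condition on
$\theta_{t}(0)$ are not listed among the hypotheses in \cite{Agram}, but the
proof there uses them to define its iteration.

\begin{corollary}
Assume (H.4) and $3L^{2}\kappa<1$. Then (\ref{general}) has a unique solution
in $\SF([0,T])\times\LF([0,T])$.
\end{corollary}

\begin{proof}
Equation (\ref{general}) is $r=\I^{\ast}G(r)$ for
\[
G(r)(t):=\left\{
\begin{array}{ll}
\varphi(\tilde{P}_{\theta_{t}(r(t),\tilde{r}(t-\delta))}), & t\in[0,T],\\[4pt]
\delta^{-1}\zeta+\psi(\tilde{P}_{\vartheta_{t-\delta}(\tilde{r}(t-\delta))}),
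& t\in(T,T+\delta].
\end{array}
\right.
\]
This process is progressively measurable by Fubini's theorem. Since
$W_{2}(\tilde{P}_{\xi},\tilde{P}_{\eta})^{2}\leq\tE|\xi-\eta|^{2}$, we have on
both intervals
\[
|G(r)(t)-G(r^{\prime})(t)|\leq L^{2}(|\bar{r}(t)|+|\bar{r}(t-\delta)|_{2}).
\]
As $G(0)$ is square integrable, (H.3) holds with $C=L^{2}$.
\end{proof}

\end{document}
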